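\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\B}{\mathbb B}
\newcommand{\K}{\mathcal K}
\newcommand{\mw}{\mathfrak m}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Rl}{R^{\mathrm{lin}}}
\newcommand{\Ra}{R^{\mathrm{abs}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}

\title{Minimax Small-Loss Regret in Online Convex Optimization\\ for Every Domain, Norm, and Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study small-loss regret in online convex optimization (OCO) with nonsmooth losses and subgradient feedback. Let $b$ be the comparator's total loss above the per-round minima. Sakaue (2026) bounds the regret by $O(GW+\sqrt{GWb})$, where $G$ is a Euclidean gradient bound and $W$ is a subexponential width of the domain. That bound is optimal on several standard domains when the horizon $T$ is unrestricted. We replace it by a \emph{localized martingale width} $\Gamma_T(b)$. For every compact convex domain and every norm, one deterministic learner, knowing neither $T$ nor $b$, is minimax optimal up to a universal constant for all $T$ and all $b$ above a fixed point of $\Gamma_T$. For every $b\ge0$ its guarantee is at most a constant times the previous one, and it can be polynomially smaller. On $\ell_p$ balls with $1<p<2$, we find the full minimax rate, which has a new dimension-free regime $\sqrt{T^{p-1}b^{2-p}}$. On $n\times n$ Schatten $p$-balls, the factor $GW\asymp n$ drops to the optimal $n^{3/2-1/p}$. On density matrices, $n^{3/2}$ drops to the optimal $n$. On the Euclidean ball, we also find the optimal guarantee when $b$ is replaced by the sum of any convex function of the per-round gaps. Our learners are not computationally efficient.
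\end{abstract}

\section{Introduction}
In OCO, a learner repeatedly picks a point $w_t$ from a compact convex set $\K\subset\R^d$, pays a convex loss $f_t(w_t)$, and sees one subgradient $g_t\in\partial f_t(w_t)$. We fix an arbitrary norm $\|\cdot\|$ and assume $\|g_t\|_*\le1$ in the dual norm. The \emph{regret} and the \emph{shifted loss} of a comparator $u\in\K$ are
\[
R_T(u)=\sum_{t=1}^T\bigl(f_t(w_t)-f_t(u)\bigr),\qquad
\Delta_T(u)=\sum_{t=1}^T\delta_t(u),\quad\text{where }\delta_t(u)=f_t(u)-\min_{\K}f_t .
\]
A \emph{small-loss bound} controls the first quantity by the second. We also use the linearized quantities $\Rl_T(u)=\sum_t\ip{g_t,w_t-u}$ and $N_T(u)=\sum_t\max\{\ip{g_t,u-w_t},0\}$. Convexity gives $R_T\le\Rl_T$ and $N_T\le\Delta_T$.

The best small-loss bound we know for nonsmooth losses is Theorem~1 of Sakaue (2026). If $\|g_t\|_2\le G$, which corresponds to $\|\cdot\|=G\|\cdot\|_2$, it gives
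\begin{equation}\label{eq:old}
\Rl_T(u)\lesssim GW+\sqrt{GWN_T(u)},\qquad W=\omega_{\psi_1}(\K).
\end{equation}
Here $\omega_{\psi_1}(\K)$ is the supremum of $\E\max_{u\in\K}\ip{Z,u}$ over centered $Z$ whose marginals in unit directions have subexponential norm at most one. For unrestricted horizons, Sakaue proves matching lower bounds on $\ell_p$ balls, ellipsoids, boxes, and the simplex. We ask for the optimal bound on an arbitrary domain, in an arbitrary norm, and at a finite horizon.

\subsection{Contributions}
Our answer uses the \emph{localized martingale width}
\begin{equation}\label{eq:Gamma}
\Gamma_T(b)=\sup\Bigl\{\E\sum_{t=1}^T\ip{g_t,u}\ :\ \sum_{t=1}^T|\ip{g_t,u}-y_t|\le b\ \text{ surely}\Bigr\}.
\end{equation}
The supremum is over martingale differences $g_t$ with $\|g_t\|_*\le1$, adapted real labels $y_t$, and random points $u\in\K$ (see Section~\ref{sec:width}). The \emph{critical budget} $b_T$ is the least $b>0$ with $\Gamma_T(b)\le b/1000$. Let $R_T^\star(b)$ be the minimax regret of randomized learners that are told $T$ and that $\min_u\Delta_T(u)\le b$.

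\begin{theorem}\label{thm:main}
There is a universal constant $C$ such that the following hold for every $\K$ and every norm.
\begin{enumerate}
\item[(i)] One deterministic learner satisfies, for all inputs with $\|g_t\|_*\le1$, all $T\ge1$, and all $u\in\K$,
\[
R_T(u)\le\Rl_T(u)\le C\,\Gamma_T\bigl(\max\{N_T(u),b_T\}\bigr)\le C\,\Gamma_T\bigl(\max\{\Delta_T(u),b_T\}\bigr).
\]
\item[(ii)] For all $T\ge1$ and $b\ge0$, we have $R_T^\star(b)\ge\Gamma_T(b)/25$.
\end{enumerate}
In particular, $R_T^\star(b)\asymp\Gamma_T(b)$ for all $T$ and all $b\ge b_T$.
\end{theorem}

The theorem dominates every bound of the form \eqref{eq:old}, at every budget. Suppose some learner has regret at most $A+\sqrt{A\Delta_T(u)}$. Part (ii) gives $\Gamma_T(b)\le25(A+\sqrt{Ab})$, so $b_T\lesssim A$, and part (i) gives $\Rl_T(u)\lesssim A+\sqrt{AN_T(u)}$. Thus, in each geometry, our learner satisfies \eqref{eq:old} with the smallest possible factor in place of $GW$.

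The next theorem shows that the improvement can be polynomial. Write $R_\infty^\star=\sup_TR_T^\star$.

\begin{theorem}\label{thm:rates}
The following hold for all $b\ge0$, and the learner of Theorem~\ref{thm:main} attains the upper bounds.
\begin{enumerate}
\item[(a)] Let $\K=\B_p^d$ with $1<p\le2$ and $1/p+1/q=1$, and let $\|g_t\|_2\le1$. For all $d$ and $T$,
\[
R_T^\star(b)\asymp_p\min\Bigl\{\sqrt T,\ \ d^{1/q}+\sqrt{d^{1/q}b},\ \ T^{1/q}+\sqrt{T^{p-1}b^{2-p}}\Bigr\}.
\]
\item[(b)] Let $\K$ be the unit ball of a norm with UMD constant $\beta$, let $\omega$ be its Gaussian width, and let $\|g_t\|_2\le1$. Then
\[
\omega/\beta+\sqrt{\omega b/\beta}\ \lesssim\ R_\infty^\star(b)\ \lesssim\ \beta\omega+\sqrt{\beta\omega b}.
\]
For the $n\times n$ Schatten $p$-ball with $1<p\le2$, this gives $R_\infty^\star(b)\asymp_p n^{3/2-1/p}+\sqrt{n^{3/2-1/p}\,b}$.
\item[(c)] Let $\K$ be the set of $n\times n$ density matrices, $n\ge2$, and let $\|g_t\|_{\mathrm{op}}\le1$. Then $R_\infty^\star(b)\asymp n+\sqrt{nb}$.
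\end{enumerate}
\end{theorem}

For example, take $p=3/2$, $d=T$, and $b=T^{2/3}$ in (a). Both \eqref{eq:old} and gradient descent give $T^{1/2}$, while the minimax regret has order $T^{5/12}$.

Our last result charges small gaps less than linearly. It uses a parameter $\mw_1$ of the geometry, defined in \eqref{eq:mp}, which equals $\sqrt d$ on the Euclidean unit ball.

\begin{theorem}\label{thm:penalty}
Let $\phi\colon[0,\infty)\to[0,\infty)$ be convex and vanish exactly at $0$. Put
\[
\chi_\phi(x)=x+\sup_{0<s\le x}\frac{s^2}{\phi(s)},\qquad P_\phi=d\int_0^{\mw_1/d}\chi_\phi(x)\,\frac{dx}{x}.
\]
There is a deterministic learner, depending on $\phi$, such that for all $T$ and $u$,
\[
R_T(u)\le\Rl_T(u)\le10^4P_\phi+\sum_{t=1}^T\phi(\delta_t(u)).
\]
On $\B_2^d$ with $\|g_t\|_2\le1$, no learner bounds $R_T(u)$ in this way with an additive term below $P_\phi/400$.
\end{theorem}

On the ball, the choice $\phi(s)=\eps s$ with $\eps\le1$ gives the tradeoff $\sqrt d/\eps+\eps\Delta_T(u)$ behind \eqref{eq:old}. The choice $\phi(s)=\eta s^\alpha$ with $1\le\alpha<2$ gives $P_\phi=\sqrt d+d^{\alpha/2}/(\eta(2-\alpha))$. Suppose all gaps are at most $\bar\delta\le1/\sqrt d$, with $\bar\delta$ and $T$ known. Taking $2-\alpha=1/\log(e/(\bar\delta\sqrt d))$ and optimizing $\eta$ yields
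\begin{equation}\label{eq:noise}
\Rl_T(u)\lesssim\sqrt d+\bar\delta\sqrt{dT\log\bigl(e/(\bar\delta\sqrt d)\bigr)}.
\end{equation}
The second term is nearly linear in $\bar\delta$. The corresponding term in \eqref{eq:old} is $d^{1/4}\sqrt{\bar\delta T}$.

\paragraph{Method.}
A Bellman function for \eqref{eq:Gamma} gives a learner for a known budget. A rescale-and-restart procedure then lets any learner measure the budget against labels chosen by someone else (Section~\ref{sec:known}). We use this procedure twice. With labels from a mixture of learners, it removes the need to know $b$ and $T$ (Section~\ref{sec:adapt}). With labels from \eqref{eq:Gamma}, it proves the lower bound (Appendix~\ref{app:lower}). The explicit upper bounds all follow from one trace inequality for the quadratic variation that a martingale has yet to accumulate (Section~\ref{sec:trace}).

\paragraph{Scope.}
Our learners are defined through suprema over martingales, and we do not give efficient implementations. The algorithm for \eqref{eq:old} runs in polynomial time on the standard domains. For a general domain and $b<b_T$, we prove only $\Gamma_T(b)\lesssim R_T^\star(b)\lesssim b_T$. The lower bound of Theorem~\ref{thm:main} is for subgradient feedback and an environment that sees the current prediction, which is the protocol of \eqref{eq:old}.

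\subsection{Related Work}
Table~\ref{tab} compares our rates with those of Sakaue (2026), the closest work. Srebro et al.\ (2010) obtain small-loss bounds under smoothness, and Mayo (2026) obtains minimax bounds for linear losses on $\ell_p$ balls. The case $N_T(u)=0$ is the cutting-plane game of online inverse optimization. On $\B_2^d$, Gupta et al.\ (2026) solve that game with regret $O(\sqrt d)$. Zhou (2026) attains $O(\sqrt{\min\{T,d\}})$ for inverse optimization with quadratic work per round.

\begin{table}[t]
\centering\small
\caption{Regret with shifted comparator loss $b$. The first two rows have fixed $1<p<2$. The first row takes $d\ge T$ and $b\le T$, and the others leave $T$ unrestricted. The last column is minimax optimal.}\label{tab}
\begin{tabular}{llll}
\toprule
Domain & Gradient norm & Sakaue (2026) & This work\\
\midrule
$\B_p^d$ & Euclidean & $d^{1/q}+\sqrt{d^{1/q}b}$ & $T^{1/q}+\sqrt{T^{p-1}b^{2-p}}$\\
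Schatten $p$-ball & Frobenius & $n+\sqrt{nb}$ & $n^{3/2-1/p}+\sqrt{n^{3/2-1/p}b}$\\
Density matrices & Operator & $n^{3/2}+\sqrt{n^{3/2}b}$ & $n+\sqrt{nb}$\\
\bottomrule
\end{tabular}
\end{table}

Describing regret by martingales is a well-established approach (Sridharan and Tewari, 2010). Offset complexities and Bellman functions for adaptive bounds appear in Rakhlin and Sridharan (2014) and Foster et al.\ (2015, 2017), the last of which also uses UMD norms. Our $b_T$ is modeled on the critical radius of local Rademacher complexities (Bartlett et al., 2005).

Cosson et al.\ (2026) analyze contextual search through the trace of the square root of the posterior covariance. We apply trace functions to the pathwise quadratic variation instead, using the AdaGrad inequality (Duchi et al., 2011) in reverse time. This step parallels the bound on surviving updates in Gupta et al.\ (2026). We take sign-dependent rescaling of gradients and the chain of binary mixtures from Sakaue (2026). Our analysis of a single split resembles that of Sani et al.\ (2014).

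\section{Preliminaries}
\textbf{Notation.}
We write $[a]_+=\max\{a,0\}$, $\B_p^d$ for the unit $\ell_p$ ball, $\sigma_i(D)$ for singular values, and $\|D\|_{S_p}$ for their $\ell_p$ norm. The symbols $\lesssim$ and $\asymp$ hide universal constants unless a subscript indicates otherwise. Let $M>0$ be the diameter of $\K$ in $\|\cdot\|$. Martingales are defined on finite filtered probability spaces with trivial $\mathcal F_0$, and $\E_t=\E[\,\cdot\mid\mathcal F_t]$.

\subsection{Online Learning Protocol}
In round $t$, the learner plays $w_t\in\K$. Having seen $w_t$, the environment picks $f_t$ and $g_t$, and it reveals $g_t$ alone. Put $r_t(u)=\ip{g_t,w_t-u}$ and $\Ra_T(u)=\sum_t|r_t(u)|$. Then
\begin{equation}\label{eq:basic}
|r_t(u)|\le M,\qquad[-r_t(u)]_+\le\delta_t(u),\qquad\Ra_T(u)=\Rl_T(u)+2N_T(u).
\end{equation}
The value $R_T^\star(b)$ is the infimum over learners of the supremum of $\E\max_uR_T(u)$ over environments that ensure $\min_u\Delta_T(u)\le b$ on every realization.

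\subsection{Localized Martingale Width}\label{sec:width}
A process $((g_t,y_t)_{t\le T},u)$ is \emph{admissible for $b$} if the pairs $(g_t,y_t)$ are $\mathcal F_t$-measurable, $\|g_t\|_*\le1$, $\E_{t-1}g_t=0$, and the random point $u\in\K$ satisfies the constraint in \eqref{eq:Gamma}. Negating every pair preserves admissibility. So does clipping $y_t$ to the interval $\ip{g_t,\K}$. Centering gives $\Gamma_T\le MT$. We set $\Gamma_0=0$ and $\Gamma_\infty=\sup_T\Gamma_T$.

\begin{lemma}\label{lem:basic}
The width has the following properties for $T\ge1$.
\begin{enumerate}
\item[(i)] It is nondecreasing in $T$ and $b$, and $\Gamma_T(\lambda b)\le\lambda\Gamma_T(b)$ for $\lambda\ge1$.
\item[(ii)] Let $k\le T$, $c\in\R^d$, $\|\theta_i\|_*\le1$, $\gamma_i\ge0$, and $L=\sum_{i\le k}\gamma_i>0$. Suppose that for every $\epsilon\in\{\pm1\}^k$, some $u\in\K$ has $\ip{\theta_i,u-c}=\epsilon_i\gamma_i$ for all $i$. Then
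\[
\Gamma_T(b)\ge\max\Bigl\{L,\ \tfrac12\min\bigl\{\sqrt{Lb},\,L\sqrt{T/k}\bigr\}\Bigr\}.
\]
\item[(iii)] We have $\Gamma_T(b)\ge M/2$. If $b\le MT$, then $\Gamma_T(b)\ge\sqrt{Mb}/4$.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), pad a process with zero rounds, or divide all pairs by $\lambda$.

For (ii), first take $g_i=\epsilon_i\theta_i$ and $y_i=\ip{g_i,c}+\gamma_i$ with independent uniform signs, and let $u$ realize $\epsilon$. All residuals vanish and the value is $L$. This settles the case $b<L$. Otherwise let $n=\lfloor\min\{b/L,T/k\}\rfloor\ge1$. Use each $\theta_i$ in $n$ rounds with independent signs and labels $\ip{g_t,c}$, and let $u$ realize the majority signs. The residuals sum to $nL\le b$. By Khintchine's inequality, the value is at least $L\sqrt{n/2}$.

Part (iii) is the case $k=1$, $L=M/2$, applied to the endpoints of a diameter.
\end{proof}
By (i), $\Gamma_T$ is continuous on $(0,\infty)$ and $\Gamma_T(b)/b$ is nonincreasing. Hence $b_T$ exists, and
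\begin{equation}\label{eq:critical}
b_T=1000\,\Gamma_T(b_T)\ge500M,\qquad\Gamma_T(b)\le b/1000\quad\text{for all }b\ge b_T.
\end{equation}

\section{Learning with a Known Budget}\label{sec:known}
We begin with a learner that is given a budget and a bound on the horizon.
\begin{lemma}\label{lem:known}
Let $H\in\mathbb N\cup\{\infty\}$ and suppose $\Gamma_H(b)\le b/2$. There is a deterministic learner with $\Rl_T(u)\le4\Gamma_H(b)$ whenever $T\le H$ and $N_T(u)\le b$.
\end{lemma}

\subsection{Bellman Function and Projection}
\begin{proof}[Proof of Lemma~\ref{lem:known}]
Put $\Gamma=\Gamma_H(2b)$, so that $\Gamma\le2\Gamma_H(b)\le b$. A \emph{history} $h$ is a finite sequence of at most $H$ pairs $(g_s,y_s)$ with $\|g_s\|_*\le1$. A point $u\in\K$ \emph{fits} $h$ if $\sum_s|\ip{g_s,u}-y_s|\le2b$. The history is \emph{feasible} if some point fits it.

For feasible $h$, consider all random continuations of finite total length at most $H$ with conditionally centered gradients, together with a random $u$ that surely fits the extended history. Let $\Phi(h)$ be the supremum of $-\E\sum_s\ip{g_s,u}$, where the sum covers the whole extended history. Then $\Phi(\varnothing)=\Gamma$. The continuation alone is admissible for $2b$, so $\Phi$ is bounded on histories of a given length. The empty continuation shows that
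\begin{equation}\label{eq:terminal}
\Phi(h)\ge-\sum_s\ip{g_s,u}\qquad\text{if $u$ fits $h$.}
\end{equation}

Let $h$ be feasible and shorter than $H$. Each $g$ in the dual unit ball has a label $y$ for which $(h,g,y)$ is feasible. Let $\psi(g)$ be the supremum of $\Phi(h,g,y)$ over these labels. If $\sum_j\pi_jg^j=0$ is a convex combination, then $\sum_j\pi_j\psi(g^j)\le\Phi(h)$: draw $j$ in the first step and continue almost optimally, padding with zero rounds. The concave envelope of $\psi$ is therefore at most $\Phi(h)$ at the origin. It has a supergradient $-z(h)$ at this interior point, so
\begin{equation}\label{eq:step}
\Phi(h,g,y)\le\Phi(h)-\ip{g,z(h)}\qquad\text{for every feasible }(h,g,y).
\end{equation}

The learner maintains a history $h$ and sets $z_t=z(h)$. Following Cutkosky and Orabona (2018), it plays a point $w_t\in\K$ nearest to $z_t$ and takes a subgradient $n_t$ of $\operatorname{dist}_{\|\cdot\|}(\cdot,\K)$ at $z_t$. It then sets $\tilde g_t=(g_t+n_t)/2$ and appends $(\tilde g_t,\ip{\tilde g_t,z_t})$ to $h$. If $h$ becomes infeasible, it plays a fixed point from then on. For $u\in\K$, we have $\|n_t\|_*\le1$ and $\ip{n_t,z_t-u}\ge\|z_t-w_t\|\ge\ip{g_t,w_t-z_t}$. Hence
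\[
\tilde r_t:=\ip{\tilde g_t,z_t-u}\ge r_t(u)/2.
\]

Fix $u$ with $N_T(u)\le b$, and suppose that it fits the history after $t-1<T$ rounds. It then also fits the extension by $(\tilde g_t,\ip{\tilde g_t,u})$. Summing \eqref{eq:step} along this extension and using \eqref{eq:terminal} gives $\sum_{s\le t}\tilde r_s\le\Gamma$. Therefore
\[
\sum_{s\le t}|\tilde r_s|=\sum_{s\le t}\tilde r_s+2\sum_{s\le t}[-\tilde r_s]_+\le\Gamma+N_t(u)\le2b,
\]
so $u$ fits the actual history after $t$ rounds. By induction, $\Rl_T(u)\le2\Gamma\le4\Gamma_H(b)$.
\end{proof}

\subsection{Budgets Relative to External Labels}
The quantity $N_T(u)$ refers to the learner's own predictions. In the \emph{labeled game}, a player predicts $v_t\in\K$ and then receives $g_t$ and an arbitrary label $y_t\in\ip{g_t,\K}$. Write
\[
x_t=\ip{g_t,v_t}-y_t\in[-M,M],\qquad e_t=\ip{g_t,u}-y_t.
\]
Fix a learner $\mathcal A$, a budget $b\ge3M$, and a target $0<\rho\le b/12$. Put $\eta=12\rho/b$. The player $\mathrm{Wrap}(\mathcal A,b,\rho)$ predicts as the current copy of $\mathcal A$ does, and it feeds that copy
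\[
\lambda_tg_t,\qquad\lambda_t=(1+\eta\sgn x_t)/2\in[0,1].
\]
It starts a fresh copy whenever the sum of $|x_t|$ over the current copy's rounds reaches $b/3$.

\begin{lemma}\label{lem:wrap}
Suppose $\sum_{t\le T}|e_t|\le b/3$. Then every copy has $N(u)\le b$ on its own inputs. If $Z_1,\dots,Z_J$ are the linearized regrets of the copies against $u$, then
\[
\sum_{t=1}^T\Bigl(x_t-e_t+\frac{6\rho}{b}|x_t|\Bigr)\le6\rho+2\sum_{j=1}^J(Z_j-\rho).
\]
\end{lemma}
\begin{proof}
Over the rounds of one copy, $N(u)\le\sum(|x_t|+|e_t|)\le(b/3+M)+b/3\le b$. Let $X=\sum_{t\le T}|x_t|$. Since $\eta b/3=4\rho$,
\[
2\sum_jZ_j=\sum_t(1+\eta\sgn x_t)(x_t-e_t)\ge\sum_t(x_t-e_t)+\eta X-4\rho.
\]
The restart rule gives $J\le1+3X/b$, that is, $2\rho J\le2\rho+\eta X/2$. Subtracting proves the claim.
\end{proof}

\section{Adaptation to Unknown Comparator Loss and Horizon}\label{sec:adapt}
We now prove Theorem~\ref{thm:main}(i). For each integer $k\ge9$, put $B_k=4^kM$ and $\eps_k=2^{-k}$. Thus $\eps_kB_k=M/\eps_k=\sqrt{MB_k}$.

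\paragraph{Base Learners.}
Base learner $k$ plays the labeled game in blocks $j=0,1,\dots$. Let $\rho_j=2^j\eps_kB_k$ and $H_j=\sup\{H\ge0:4\Gamma_H(B_k)\le\rho_j\}$. Block $j$ lasts $H_j$ rounds. It runs $\mathrm{Wrap}(\mathcal A_j,B_k,\rho_j)$, where $\mathcal A_j$ is the learner of Lemma~\ref{lem:known} for $H_j$ and $B_k$. Once $\rho_j>B_k/12$, the base learner plays a fixed point instead.

Suppose that $\Gamma_T(B_k)\le B_k/96$ and $\sum_{t\le T}|e_t|\le B_k/3$. The least $j$ with $H_j\ge T$ satisfies $\rho_j\le\max\{\eps_kB_k,8\Gamma_T(B_k)\}\le B_k/12$. In each block $i\le j$, every copy has linearized regret at most $\rho_i$, and $6\rho_i/B_k\ge\eps_k$. Summing Lemma~\ref{lem:wrap} over the blocks gives
\begin{equation}\label{eq:base}
\sum_{t=1}^T\bigl(x_{t,k}-e_t+\eps_k|x_{t,k}|\bigr)\le12\rho_j\le12\eps_kB_k+96\,\Gamma_T(B_k).
\end{equation}
Here $x_{t,k}=\ip{g_t,v_{t,k}}-y_t$, and $v_{t,k}$ is the prediction of base learner $k$.

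\paragraph{Recursive Mixture.}
The term $\eps_k|x_{t,k}|$ in \eqref{eq:base} will cancel the error in the next lemma.
\begin{lemma}\label{lem:mix}
There is a deterministic rule that forms $w_t\in\K$ from $(v_{t,k})_{k\ge9}$ and the past, such that $c_{t,k}=\ip{g_t,w_t-v_{t,k}}$ satisfies $\sum_{t\le T}(c_{t,k}-\eps_k|c_{t,k}|)\le12M/\eps_k$ for all $k$ and $T$.
\end{lemma}
\begin{proof}
We omit the round index. Split $k$ keeps two weights $P_k,P_k'$, initially one. With $\pi_k=P_k/(P_k+P_k')$, define
\[
\bar v_k=\sum_{j\ge k}\pi_j\prod_{k\le i<j}(1-\pi_i)\,v_j=\pi_kv_k+(1-\pi_k)\bar v_{k+1},
\]
and play $w=\bar v_9$. After seeing $g$, set $a_k=\ip{g,\bar v_k-v_k}$, $a_k'=\ip{g,\bar v_k-\bar v_{k+1}}$, and
\[
\xi_k=a_k-\eps_k|a_k|,\qquad\xi_k'=a_k'+\tfrac12\eps_k|a_k'|,\qquad\theta_k=\eps_k/(8M).
\]
Multiply $P_k$ by $e^{\theta_k\xi_k}$ and $P_k'$ by $e^{\theta_k\xi_k'}$. Both exponents are at most $\eps_k/4$ in absolute value. So in each round $\pi_k\to1/2$ as $k\to\infty$, and every $\bar v_k$ is a convex combination lying in $\K$.

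Let $s=\ip{g,v_k-\bar v_{k+1}}$. Then $|s|\le M$, $a_k=-(1-\pi_k)s$, and $a_k'=\pi_ks$. With $U=\pi_k(1-\pi_k)|s|$, this gives
\[
\pi_k\xi_k+(1-\pi_k)\xi_k'=-\tfrac12\eps_kU,\qquad\pi_k\xi_k^2+(1-\pi_k)\xi_k'^{\,2}\le4MU.
\]
Since $e^x\le1+x+x^2$ for $|x|\le1$ and $4M\theta_k=\eps_k/2$, the sum $P_k+P_k'$ never increases. Hence the cumulative sums of $\xi_k$ and of $\xi_k'$ are at most $(\log2)/\theta_k\le6M/\eps_k$.

Finally, $c_k=a_k+\sum_{9\le j<k}a_j'$, and $\eps_k\le\eps_j/2$ for $j<k$. The triangle inequality gives $c_k-\eps_k|c_k|\le\xi_k+\sum_{9\le j<k}\xi_j'$. Sum over rounds and use $\sum_{j\le k}1/\eps_j\le2/\eps_k$.
\end{proof}

\paragraph{Regret over All Rounds.}
Our learner plays the point $w_t$ of Lemma~\ref{lem:mix} and sends $g_t$, with label $y_t=\ip{g_t,w_t}$, to every base learner. Then $x_{t,k}=-c_{t,k}$ and $e_t=-r_t(u)$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
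Fix $T$ and $u$. Put $b=\max\{N_T(u),b_T\}$, and take the least $k\ge9$ with $B_k\ge12b$. By \eqref{eq:critical}, we have $\Gamma_T(B_k)\le B_k/1000$ and $B_k\le\max\{4^9M,48b\}\le525b$.

Suppose $t\le T$ and $\Ra_t(u)\le B_k/3$. Adding \eqref{eq:base} and Lemma~\ref{lem:mix} at horizon $t$ gives
\begin{equation}\label{eq:master}
\Rl_t(u)\le24\eps_kB_k+96\,\Gamma_T(B_k)\le0.15B_k.
\end{equation}
If $t<T$, then \eqref{eq:basic} yields
\[
\Ra_{t+1}(u)\le\Rl_t(u)+2N_t(u)+M\le(0.15+1/6+4^{-9})B_k\le B_k/3.
\]
By induction from $t=0$, \eqref{eq:master} holds at $t=T$. Lemma~\ref{lem:basic}(i) now gives $\Rl_T(u)\lesssim\sqrt{Mb}+\Gamma_T(b)$. If $b=N_T(u)$, then $b\le MT$, so $\sqrt{Mb}\le4\Gamma_T(b)$ by Lemma~\ref{lem:basic}(iii). If $b=b_T$, then $\sqrt{Mb}\le b=1000\,\Gamma_T(b)$.
\end{proof}

\section{Trace Bounds for the Width}\label{sec:trace}
Call a matrix $Q\succ0$ \emph{valid} if $g^\top Qg\le\|g\|_*^2$ for all $g$. For a martingale $(m_t)$ in $\K$, let $D$ be the matrix with columns $D_t=m_t-m_{t-1}$. For $1\le p\le2$, define
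\begin{equation}\label{eq:mp}
\mw_p=\sup_{(m_t)}\ \E\inf_{Q\text{ valid}}\|Q^{-1/2}D\|_{S_p}^p,
\end{equation}
where the martingale may have any finite length. In the Euclidean norm, $Q=I$ is optimal. On $\B_2^d$, orthogonality of increments gives $\E\|D\|_{S_2}^2\le1$, so $\mw_1\le\sqrt d$. Equality is attained by revealing a uniform point of $\{\pm d^{-1/2}\}^d$ one coordinate at a time.

\begin{proposition}\label{prop:upper}
For $1\le p\le2$ and $A=\mw_pT^{p-1}$, we have $\Gamma_T(\max\{b,b_T\})\lesssim A^{1/p}+\sqrt{Ab^{2-p}}$.
\end{proposition}
At $p=1$ this is the horizon-free bound $\mw_1+\sqrt{\mw_1b}$. The proof compares each move of a conditional mean with the uncertainty that remains in the same direction.

\begin{lemma}\label{lem:trace}
Let $\chi\colon(0,\infty)\to(0,\infty)$ be nondecreasing with $\chi(x)/x^2$ nonincreasing, and assume $I_\chi(\sigma)=\int_0^\sigma\chi(x)\,dx/x$ is finite. Let $u\in\K$ be random, and let $(g_t)_{t\le T}$ be adapted with $\|g_t\|_*\le1$. Put $m_t=\E_tu$ for $t\le T$, $m_{T+1}=u$, and
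\[
a_t=\ip{g_t,D_t},\qquad s_t=\E_t|\ip{g_t,u-m_t}|,\qquad\zeta_t=|a_t|+6s_t.
\]
Then, for every random valid $Q$,
\[
\E\sum_{t:\,a_t\ne0}a_t^2\,\frac{\chi(\zeta_t)}{\zeta_t^2}\le8\,\E\sum_{i=1}^dI_\chi\bigl(\sigma_i(Q^{-1/2}D)\bigr).
\]
\end{lemma}
\begin{proof}
First fix an outcome. Replacing $D$ by $Q^{-1/2}D$ and $g_t$ by $Q^{1/2}g_t$ preserves the products $\ip{g_t,D_j}$ and makes $\|g_t\|_2\le1$. For $\tau>0$, let
\[
V_t=\tau I+\sum_{j\ge t}D_jD_j^\top,\qquad\hat\zeta_t^2=g_t^\top V_tg_t,\qquad f(\lambda)=\lambda/\chi(\sqrt\lambda).
\]
The function $f$ is nondecreasing and $f(\lambda)/\lambda$ is nonincreasing. So $f$ is continuous, and $f(\lambda)\le f(\hat\zeta_t^2)(1+\lambda/\hat\zeta_t^2)$ whenever $a_t\ne0$. Thus $g_t^\top f(V_t)g_t\le2f(\hat\zeta_t^2)$.

The function $F(\lambda)=2I_\chi(\sqrt\lambda)$ has derivative $1/f$. It is therefore concave, and so is $V\mapsto\tr F(V)$. The Cauchy--Schwarz inequality and the tangent inequality at $V_t$ give
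\[
\frac{a_t^2}{2f(\hat\zeta_t^2)}\le D_t^\top f(V_t)^{-1}D_t\le\tr F(V_t)-\tr F(V_{t+1}).
\]
All the trace differences are nonnegative. Summing over $t$ and letting $\tau\to0$, we obtain in the original coordinates
\begin{equation}\label{eq:path}
\sum_{t:\,a_t\ne0}a_t^2\,\frac{\chi(\hat\zeta_t)}{\hat\zeta_t^2}\le4\sum_iI_\chi\bigl(\sigma_i(Q^{-1/2}D)\bigr),\qquad\hat\zeta_t^2=a_t^2+\sum_{j>t}\ip{g_t,D_j}^2.
\end{equation}

Now condition on $\mathcal F_t$. The scalar martingale $(\ip{g_t,m_j-m_t})_{j\ge t}$ has terminal $L^1$ norm $s_t$. Its square function $S$ satisfies $\lambda\Pr(S>\lambda\mid\mathcal F_t)\le3s_t$ for all $\lambda>0$ (Burkholder, 1973, Theorem~3.1). Hence $\hat\zeta_t\le\zeta_t$ with conditional probability at least $1/2$. Since $a_t$ and $\zeta_t$ are $\mathcal F_t$-measurable and $\chi(x)/x^2$ is nonincreasing, taking expectations in \eqref{eq:path} proves the lemma.
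\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Take a process admissible for $b$, and put $X=\E\sum_t|a_t|$. Centering gives $\E\ip{g_t,u}=\E a_t$, so the value of the process is at most $X$. Also $s_t\le2\E_t|\ip{g_t,u}-y_t|$, so $\E\sum_t\zeta_t\le X+12b$. Apply the Cauchy--Schwarz inequality, Lemma~\ref{lem:trace} with $\chi(x)=x^p$, and Jensen's inequality:
\[
X^2\le\Bigl(\E\sum_{t:\,a_t\ne0}\frac{a_t^2}{\zeta_t^{2-p}}\Bigr)\Bigl(\E\sum_{t:\,a_t\ne0}\zeta_t^{2-p}\Bigr)\le8A\,(X+12b)^{2-p}.
\]
Considering $X\ge b$ and $X<b$ separately gives $\Gamma_T(b)\lesssim A^{1/p}+\sqrt{Ab^{2-p}}$. At $b=b_T$, this and \eqref{eq:critical} give $b_T\lesssim A^{1/p}$, which covers the budgets below $b_T$.
\end{proof}

\section{Applications}
We apply our bounds through the two reductions in Sakaue (2026, Section~5).

\subsection{Contextual Search with Comparison Noise}
A target $u\in\K$ is hidden. Given a context $c_t$ with $\|c_t\|_*\le1$, the learner guesses $\ip{c_t,w_t}$. It receives a sign $Y_t$ that equals the sign of its error with conditional probability at least $(1+\kappa)/2$, for an unknown $\kappa\in(0,1]$.
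\begin{corollary}
With inputs $g_t=Y_tc_t$, the learner of Theorem~\ref{thm:main} satisfies, for all $T$ and $p\in[1,2]$,
\[
\E\sum_{t=1}^T|\ip{c_t,w_t-u}|\lesssim\bigl(\mw_pT^{p-1}/\kappa^2\bigr)^{1/p}.
\]
\end{corollary}
\begin{proof}
The left-hand side is $X=\E\Ra_T(u)$, and the noise model gives $\kappa X\le\E\Rl_T(u)$. Since $N_T\le\Ra_T$, Proposition~\ref{prop:upper} and Jensen's inequality give $\kappa X\lesssim A^{1/p}+\sqrt{AX^{2-p}}$. Solve for $X$.
\end{proof}
By Appendix~\ref{app:rates}, the error is $O(n/\kappa^2)$ for a density matrix probed by observables of operator norm at most one. For a target in $\B_p^d$ with $1<p\le2$ and Euclidean contexts, it is $O_p(T^{1/q}\kappa^{-2/p})$ in every dimension.

\subsection{Online Inverse Linear Optimization}
In each round, the learner recommends an action $\hat a_t$ maximizing $\ip{w_t,\cdot}$ over a compact set $\mathcal X_t$ of $\|\cdot\|_*$-diameter at most one. It then sees the action $a_t\in\mathcal X_t$ of a user with utility vector $u\in\K$. Let $f_t(w)=\max_{a\in\mathcal X_t}\ip{w,a-a_t}$, so that $f_t(u)$ is the user's suboptimality.
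\begin{corollary}
With inputs $g_t=\hat a_t-a_t$, the learner of Theorem~\ref{thm:main} satisfies
\[
\sum_{t=1}^T\ip{u,a_t-\hat a_t}\lesssim\Gamma_T\Bigl(\max\Bigl\{\sum_{t=1}^Tf_t(u),\,b_T\Bigr\}\Bigr).
\]
On the Euclidean ball, if $f_t(u)\le\bar\delta\le1/\sqrt d$ for all $t$, the tuned learner of Theorem~\ref{thm:penalty} bounds the same sum as in \eqref{eq:noise}.
\end{corollary}
\begin{proof}
We have $g_t\in\partial f_t(w_t)$ and $f_t\ge0$. Hence $\delta_t(u)\le f_t(u)$ and $\ip{u,a_t-\hat a_t}=r_t(u)-f_t(w_t)\le r_t(u)$.
\end{proof}

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
P.~Bartlett, O.~Bousquet, and S.~Mendelson (2005). Local Rademacher complexities. \emph{Ann.\ Statist.}~33.

D.~Burkholder (1973). Distribution function inequalities for martingales. \emph{Ann.\ Probab.}~1.

R.~Cosson, F.~Fusco, A.~Gupta, S.~Leonardi, R.~Paes Leme, and M.~Russo (2026). Contextual search and bilateral trade with a trace-square-root potential. arXiv:2611.09615.

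A.~Cutkosky and F.~Orabona (2018). Black-box reductions for parameter-free online learning in Banach spaces. \emph{COLT}.

J.~Duchi, E.~Hazan, and Y.~Singer (2011). Adaptive subgradient methods for online learning and stochastic optimization. \emph{JMLR}~12.

D.~Foster, A.~Rakhlin, and K.~Sridharan (2015). Adaptive online learning. arXiv:1508.05170.

D.~Foster, A.~Rakhlin, and K.~Sridharan (2017). ZigZag: A new approach to adaptive online learning. arXiv:1704.04010.

A.~Gupta, G.~Guruganesh, H.~Lin, V.~Mirrokni, R.~Paes Leme, and D.~Woodruff (2026). Optimal and efficient online inverse optimization. arXiv:2610.08735.

T.~Hyt\"onen, J.~van Neerven, M.~Veraar, and L.~Weis (2016--2017). \emph{Analysis in Banach Spaces}, Volumes I and II. Springer.

J.~Mayo (2026). Minimax-optimal small-loss bounds for online linear optimisation on $\ell_p$ balls. arXiv:2610.36097.

A.~Pajor (1985). \emph{Sous-espaces $\ell_1^n$ des espaces de Banach}. Hermann.

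A.~Rakhlin and K.~Sridharan (2014). Online nonparametric regression. arXiv:1402.2594.

N.~Randrianantoanina (2005). A weak type inequality for non-commutative martingales and applications. \emph{Proc.\ London Math.\ Soc.}~91.

S.~Sakaue (2026). Minimax-optimal small-loss regret in online convex optimization and applications to contextual search and online inverse optimization. arXiv:2611.27572.

A.~Sani, G.~Neu, and A.~Lazaric (2014). Exploiting easy data in online optimization. \emph{NeurIPS}.

N.~Srebro, K.~Sridharan, and A.~Tewari (2010). Smoothness, low noise and fast rates. \emph{NeurIPS}.

K.~Sridharan and A.~Tewari (2010). Convex games in Banach spaces. \emph{COLT}.

Z.~Zhou (2026). Online inverse linear optimization with optimal regret rates and quadratic overhead per round. arXiv:2612.23967.
\par}

\appendix
\section{Widths of Specific Domains}\label{app:rates}
We prove Theorem~\ref{thm:rates}. By Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}, it suffices to bound $\mw_p$ from above and $\Gamma_T$ from below.

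We will use the following extension of Lemma~\ref{lem:basic}(ii). If its hypothesis holds for more than half of the sign vectors, then
\begin{equation}\label{eq:half}
\Gamma_\infty(b)\gtrsim L+\sqrt{Lb}.
\end{equation}
Indeed, a family $\mathcal S\subset\{\pm1\}^k$ shatters at least $|\mathcal S|$ sets of coordinates (Pajor, 1985). If $|\mathcal S|>2^{k-1}$, it therefore shatters some set and its complement. One of the two has weight at least $L/2$, and the lemma applies to it.

\subsection{Unit $\ell_p$ Balls}
Since $\B_p^d\subset\B_2^d$, we have $\mw_2\le1$. Concavity of $x^{p/2}$ gives
\[
\|D\|_{S_p}^p=\tr(DD^\top)^{p/2}\le\sum_i\Bigl(\sum_tD_{t,i}^2\Bigr)^{p/2}.
\]
For $p>1$, the $i$th summand has expectation $O_p(\E|\sum_tD_{t,i}|^p)$ (Burkholder, 1973, Theorem~3.2). Thus $\mw_p\lesssim_p1$, and H\"older's inequality gives $\mw_1\lesssim_pd^{1/q}$. Proposition~\ref{prop:upper} with exponents $2$, $1$, and $p$ yields the three terms in (a).

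For the lower bound with $b\ge T$, Lemma~\ref{lem:basic}(ii) with $k=L=1$ gives $\sqrt T/2$. For $b<T$, take $k=\lfloor\min\{d,T,(T/b)^p\}\rfloor$ coordinate directions with $\gamma_i=k^{-1/p}$. Then $L=k^{1/q}$ and $b\le LT/k$, so $\Gamma_T(b)\gtrsim L+\sqrt{Lb}$. We compare this with (a) according to which quantity determines $k$.
\begin{itemize}
\item If it is $d$, we obtain the second term.
\item If it is $T$, then $b\le T^{1/q}$, and the third term is at most $2L$.
\item If it is $(T/b)^p$, then $b\ge T^{1/q}$, and $\sqrt{Lb}\gtrsim\sqrt{T^{p-1}b^{2-p}}\ge T^{1/q}$.
\end{itemize}

\subsection{Balls of UMD Norms}
Let $\|\cdot\|_\K$ have unit ball $\K$ and dual norm $\|\cdot\|_{\K^\circ}$. Let $\xi$ be a standard Gaussian vector, so that $\omega=\E\|\xi\|_{\K^\circ}$. The UMD constant is the least $\beta$ with $\E\|\sum_t\epsilon_tD_t\|_\K^2\le\beta^2\E\|\sum_tD_t\|_\K^2$ for all martingale differences and all fixed signs. We use two standard facts from Hyt\"onen et al.\ (2016--2017, Sections~4.3, 5.4, and~7.4). First, the Gaussian projection $F\mapsto\E[F(\xi)\xi^\top]\xi$ has norm $O(\beta)$ on $L^2(\|\cdot\|_\K)$. Second, the Schatten $p$-norm with $1<p<\infty$ has $\beta=O_p(1)$ in every dimension. The Schatten ball has $\omega=\E\|\xi\|_{S_q}\asymp n^{1/2+1/q}$, so its rate follows from the general statement.

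\paragraph{Upper Bound.}
Choose $O$ with operator norm at most one and $\|D\|_{S_1}=\tr(DO^\top)$. For an independent uniform sign vector $\epsilon$,
\[
\|D\|_{S_1}=\E_\epsilon\ip{D\epsilon,O\epsilon}\le\bigl(\E_\epsilon\|D\epsilon\|_\K^2\bigr)^{1/2}\bigl(\E_\epsilon\|O\epsilon\|_{\K^\circ}^2\bigr)^{1/2}.
\]
Comparing signs with Gaussians and using $OO^\top\preceq I$, we get $\E_\epsilon\|O\epsilon\|_{\K^\circ}^2\le\frac\pi2\E\|\xi\|_{\K^\circ}^2\lesssim\omega^2$. The definition of $\beta$ gives $\E\,\E_\epsilon\|D\epsilon\|_\K^2\le4\beta^2$. Hence $\mw_1\lesssim\beta\omega$.

\paragraph{Lower Bound.}
Let $u(\xi)$ maximize $\ip{\xi,\cdot}$ on $\K$, and put $\Sigma=\E[u(\xi)\xi^\top]$. This matrix is the Hessian at $0$ of the convex function $x\mapsto\E\|\xi+x\|_{\K^\circ}$. So $\Sigma=\sum_i\alpha_i\theta_i\theta_i^\top$ with orthonormal $\theta_i$, $\alpha_i\ge0$, and $\sum_i\alpha_i=\omega$. Jensen's inequality and the projection bound give
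\[
\E\Bigl\|\sum_i\epsilon_i\alpha_i\theta_i\Bigr\|_\K\le\sqrt{\pi/2}\ \E\|\Sigma\xi\|_\K\le C\beta.
\]
By Markov's inequality, $\sum_i\epsilon_i\alpha_i\theta_i/(3C\beta)$ lies in $\K$ for at least two thirds of the sign vectors. Apply \eqref{eq:half} with $L=\omega/(3C\beta)$.

\subsection{Density Matrices}
View $\mathbb C^{n\times n}$ as a real space with inner product $\operatorname{Re}\tr(g^*u)$, and let $\|\cdot\|$ be the trace norm. The domain consists of the positive semidefinite matrices of trace one.

\paragraph{Upper Bound.}
Write $\nu(D)=\inf_Q\|Q^{-1/2}D\|_{S_1}$. A convex combination of valid matrices is valid, so $\nu(D'+D'')\le\nu(D')/\sqrt\theta+\nu(D'')/\sqrt{1-\theta}$ for $0<\theta<1$. Optimizing $\theta$ shows that $\nu^{2/3}$ is subadditive.

We use the weak-type theorem of Randrianantoanina (2005) in the following form. The differences of a matrix martingale with expected trace norm $O(1)$ split as $D_t=D_t'+D_t''$, where each of $S'=(\sum_tD_t'^*D_t')^{1/2}$ and $S''=(\sum_tD_t''D_t''^*)^{1/2}$ has $O(1/\lambda)$ eigenvalues above $\lambda$ in expectation, for every $\lambda>0$. Hence
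\[
\E\tr S'^{\,2/3}\lesssim\int_0^\infty\lambda^{-1/3}\min\{n,1/\lambda\}\,d\lambda\lesssim n^{1/3}.
\]
Let $(\lambda_j,v_j)$ be the eigenpairs of $S'$. For a positive probability vector $\pi$, the form $g\mapsto\sum_j\pi_j\|gv_j\|_2^2$ is valid. For this form, $Q^{-1/2}D'$ consists of $n$ blocks, each with $2n$ real rows, whose Frobenius norms are $\lambda_j/\sqrt{\pi_j}$. Letting $\pi_j$ approach a multiple of $\lambda_j^{2/3}$ gives $\nu(D')\le\sqrt{2n}\,(\tr S'^{\,2/3})^{3/2}$. The same argument applied to adjoints handles $D''$. Thus every martingale in $\K$ satisfies $\E\nu(D)^{2/3}\le\Lambda:=Cn^{2/3}$.

We raise the moment by Garsia's energy argument. The process $Y_t=\nu(D_1,\dots,D_t)^{2/3}$ is adapted and nondecreasing. A single increment has $\nu\le2\sqrt n$, as $Q=I/n$ shows. After enlarging $C$, subadditivity and the preceding bound, applied conditionally, give $\E_t[Y_T-Y_{t-1}]\le2\Lambda$. Therefore
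\[
\E Y_T^2\le2\,\E\sum_t(Y_t-Y_{t-1})(Y_T-Y_{t-1})\le4\Lambda^2,
\]
and $\mw_1\le(4\Lambda^2)^{3/4}\lesssim n$.

\paragraph{Lower Bound.}
By restricting to a corner block, we may assume that $n$ is a power of two. The $n^2-1$ nonidentity tensor products $\theta_i$ of Pauli matrices are Hermitian and traceless. They have operator norm one and satisfy $\tr(\theta_i\theta_j)=n\mathbf 1_{i=j}$. Comparison with a Gaussian Hermitian matrix gives $\E\|\sum_i\epsilon_i\theta_i\|_{\mathrm{op}}\le Cn$. Let $\gamma=1/(3Cn)$. For at least two thirds of the sign vectors, $u=(I+\gamma\sum_i\epsilon_i\theta_i)/n$ is a density matrix, and $\ip{\theta_i,u}=\epsilon_i\gamma$. Apply \eqref{eq:half} with $L=(n^2-1)\gamma\asymp n$.

\subsection{Comparison with the Subexponential Width}
Both matrix domains in Table~\ref{tab} have $\omega_{\psi_1}\asymp n$. The upper bound holds because they lie in a Euclidean unit ball of dimension $O(n^2)$. For the lower bound, let $\xi\in\R^n$ be standard Gaussian. By the Hanson--Wright inequality, $Z=c(\xi\xi^\top-I)$ is allowed in the definition of $\omega_{\psi_1}$ for a universal $c>0$. Its inner product with $\xi\xi^\top/\|\xi\|_2^2\in\K$ has mean $c(n-1)$. Operator-norm gradients also require $G\asymp\sqrt n$ in \eqref{eq:old}.

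\section{Convex Penalties on the Per-Round Gaps}
We prove the upper bound in Theorem~\ref{thm:penalty}, assuming $P_\phi<\infty$. Write $\chi=\chi_\phi$. Convexity makes $s/\phi(s)$ nonincreasing, and hence $\chi(x)/x=1+\sup_{0<\theta\le1}\theta^2x/\phi(\theta x)$ is nonincreasing. So Lemma~\ref{lem:trace} applies and $I_\chi$ is concave. By Jensen's inequality, the infimum over $Q$ of the right-hand side of that lemma is at most $8d\,I_\chi(\mw_1/d)=8P_\phi$. Define
\[
\ell(w,g,u)=\ip{g,w-u}-\phi\bigl([\ip{g,u-w}]_+\bigr).
\]

\paragraph{Predicting the Conditional Mean.}
In the setting of Lemma~\ref{lem:trace}, let $r=\ip{g_t,m_{t-1}-u}$, $\alpha=\E_tr=-a_t$, and $\gamma=\E_t[-r]_+$. Jensen's inequality gives $\E_t\ell(m_{t-1},g_t,u)\le\alpha-\phi(\gamma)$, which is nonpositive if $\alpha\le0$.

Suppose $\alpha>0$ and put $x=\max\{\alpha,\gamma\}$. Then $s_t=2\E_t[\alpha-r]_+\le2(\alpha+\gamma)$, so $\zeta_t\le25x$. If $x=\alpha$, use $\chi(x)\ge x$. If $x=\gamma$, use $\alpha-\phi(\gamma)\le\alpha^2/\phi(\gamma)$. In both cases,
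\[
\alpha-\phi(\gamma)\le\alpha^2\frac{\chi(x)}{x^2}\le625\,a_t^2\frac{\chi(\zeta_t)}{\zeta_t^2}.
\]
Hence $\E\sum_t\ell(m_{t-1},g_t,u)\le P:=5000P_\phi$ for every adapted sequence $(g_t)$.

\paragraph{From Priors to a Deterministic Learner.}
For a finitely supported law $\mu$ on $\K$ with mean $\bar\mu$, let $U(\mu)\in[0,P]$ be the supremum of $\E\sum_t\ell(m_{t-1},g_t,u)$ over all such processes with $u\sim\mu$. Let $\mu_\theta=(1-\theta)\mu+\theta\mu'$. Consider a first step that reveals the mixture component, with gradient $g$ on the branch $\mu'$ and gradient $0$ on the other branch. It shows that
\begin{equation}\label{eq:split}
U(\mu_\theta)\ge(1-\theta)U(\mu)+\theta\bigl(U(\mu')+\E_{\mu'}\ell(\bar\mu_\theta,g,u)\bigr).
\end{equation}

Put $L_t(u)=\sum_{s\le t}\ell(w_s,g_s,u)$ and $\Psi_t=\sup_\mu(\E_\mu L_t+U(\mu))$. Let $\Lambda$ be a Lipschitz constant of $\ell$ in $w\in\K$, uniform over $g$ and $u$. In round $t$, set $\theta=2^{-t}P/(P+\Lambda M)$. Choose $\mu$ within $\theta^2P$ of the supremum $\Psi_{t-1}$, and play $w_t=\bar\mu$. For any $\mu'$, testing $\Psi_{t-1}$ at $\mu_\theta$ and using \eqref{eq:split} gives
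\[
\E_{\mu'}L_{t-1}+U(\mu')+\E_{\mu'}\ell(\bar\mu_\theta,g_t,u)\le\Psi_{t-1}+\theta P.
\]
Since $\|\bar\mu_\theta-w_t\|\le\theta M$, it follows that $\Psi_t\le\Psi_{t-1}+2^{-t}P$. Thus $L_T(u)\le\Psi_T\le2P$ for every $u$. The claim follows from \eqref{eq:basic}, because $\phi$ is nondecreasing.

\section{Minimax Lower Bounds}\label{app:lower}
All losses in this section are convex and $1$-Lipschitz on $\R^d$.

\subsection{General Domains}
\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Let $\mathcal A$ be a randomized learner with worst-case expected regret $\rho$ at horizon $T$ and budget $b$. Draw a process admissible for some $b'\le b$, independently of the learner, and use the losses $f_t(v)=|\ip{g_t,v}-y_t|$. The point $u$ has total loss at most $b'$. The prediction $w_t$ depends only on earlier pairs and the learner's seed, so $\E\ip{g_t,w_t}=0$. Therefore
\[
\E\sum_tf_t(w_t)\ge\E\sum_ty_t\ge\E\sum_t\ip{g_t,u}-b'.
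\]
This proves $\rho\ge\Gamma_T(b')-2b'$. Taking $b'=0$ gives $\rho\ge M/2$. If $\rho>b/12$, taking $b'=b$ gives $\Gamma_T(b)\le25\rho$.

Now suppose $\rho\le b/12$, so that $b\ge6M$. Draw a process admissible for $b/3$, with labels clipped to $\ip{g_t,\K}$. Feed it to $\mathrm{Wrap}(\mathcal A,b,\rho)$, using independent seeds for the copies. Condition on the whole process, including $u$, and on the seeds of the first $j-1$ copies. This determines whether and when copy $j$ starts. On its rounds, put $r_t=\lambda_t\ip{g_t,v_t-u}$ and
\[
f_t(v)=\max\bigl\{\lambda_t\ip{g_t,v-v_t},\ -[r_t]_+\bigr\}.
\]
After the copy stops, pad with zero losses up to $T$ rounds. Under the conditioning, this is an adaptive environment for copy $j$. It satisfies
\[
\lambda_tg_t\in\partial f_t(v_t),\qquad f_t(v_t)-f_t(u)=r_t,\qquad\delta_t(u)\le[-r_t]_+.
\]
By Lemma~\ref{lem:wrap}, it respects the budget $b$ on every realization. So the conditional expectation of $Z_j$ is at most $\rho$, and hence $\E\sum_{j\le J}(Z_j-\rho)\le0$.

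Taking expectations in Lemma~\ref{lem:wrap} now gives $\E\sum_t\ip{g_t,v_t-u}\le6\rho$. The prediction $v_t$ depends only on earlier pairs and the seeds, so $\E\ip{g_t,v_t}=0$. Applying this to the negated process yields $\Gamma_T(b/3)\le6\rho$. Lemma~\ref{lem:basic}(i) then gives $\Gamma_T(b)\le18\rho$.
\end{proof}

\subsection{Convex Penalties on the Ball}
\begin{proof}[Proof of the lower bound in Theorem~\ref{thm:penalty}]
Suppose a learner on $\B_2^d$ guarantees $\E\max_u\bigl(R_T(u)-\sum_t\phi(\delta_t(u))\bigr)\le A$ at all horizons. The $d$ losses $|v_i-\epsilon_i/\sqrt d|$ with independent uniform signs have a common zero in the ball, and they show that $A\ge\sqrt d$.

Next, treat the coordinates one after another, each in finitely many stages $k=0,1,\dots$. At stage $k$, the final value of $u_i$ is confined to an interval $[c-x_k,c+x_k]$, where $x_k=4^{-k}/\sqrt d$ and initially $c=0$. Pick $s\in(0,x_k]$ and let $n=\lfloor(s/(12\phi(s)))^2\rfloor$. Play $n$ rounds of
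\[
f_t(v)=\frac{s}{2x_k}\,|v_i-c-\epsilon_tx_k|
\]
with independent uniform signs. Then keep the outermost quarter of the interval on the side of the majority sign. At the end, choose any $u$ in the product of the last intervals, which lies in $\B_2^d$.

In one stage, the learner's expected loss is at least $ns/2$, while $u$ loses at most $ns/2-(s/4)|\sum_t\epsilon_t|$. By Khintchine's inequality, the expected regret in the stage is at least $s\sqrt n/6$. Each gap is at most $s$, so the penalty is at most $n\phi(s)\le s\sqrt n/12$. The difference is at least
\[
\frac{s\sqrt n}{12}\ge\frac{s^2}{144\,\phi(s)}-\frac{s}{12}.
\]
Its supremum over $s$ is at least $\chi_\phi(x_k)/144-x_k/11$. Monotonicity of $\chi_\phi$ gives $d\sum_{k\ge0}\chi_\phi(x_k)\ge P_\phi/\log4$. Summing over coordinates and letting the number of stages grow, we obtain $A\ge P_\phi/200-\sqrt d$. Together with $A\ge\sqrt d$, this gives $A\ge P_\phi/400$.
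\end{proof}

\end{document}
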